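\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\E}{{\bf E}}
\newcommand{\cR}{{\cal R}}
\newcommand{\bT}{{\mathbb T}}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf Exact Random Matrix Statistics in Zero-Temperature\\
Lattice QCD$_3$ with Nonzero Index}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1cm
\centerline{\bf Abstract}
\medskip

We derive random matrix statistics for the smallest Dirac eigenvalues of
three-dimensional $SU(N_c)$ lattice gauge theory, $N_c\ge3$, with an even number
of dynamical flavors. The result holds at every gauge coupling, provided that the
spatial Dirac operator has index $n>0$ and the time extent is sent to infinity
first. The quarks are either two-component overlap quarks in a weak magnetic
field, with a small time step, or staggered quarks on a lattice with unequal
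sublattices. Symmetry breaking is not assumed. We prove that the index bounds the
condensate from below, that the vacuum is a single rectangular flavor multiplet,
and that the spectrum converges to a periodically repeated circular ensemble of
$n\times n$ matrices. A subsequent limit $n\to\infty$ gives the partition
function, sum rules and spectral density conjectured by Verbaarschot and Zahed.
Odd flavor numbers and the Grassmannians of Komargodski and Seiberg are obtained
when the Chern-Simons level is induced by additional quarks of small mass.

\newpage

In QCD the quark condensate $\Sigma$ is proportional to the density of Dirac
eigenvalues at the origin \cite{BC}. In a finite volume $V$ it also sets the scale
$1/V\Sigma$ of the smallest eigenvalues, which obey sum rules \cite{LS} and are
believed to be distributed as in a random matrix model \cite{SV}. Verbaarschot and
Zahed \cite{VZ} formulated this conjecture for three dimensions. For an even number
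$N_f$ of flavors they predicted the breaking $U(N_f)\to U(N_f/2)\times U(N_f/2)$
and the finite volume partition function
\begin{equation}
\frac{Z(m)}{Z(0)}=\int_{U(N_f)}dX\,\exp\big(V\Sigma\,\Tr mXIX^\dagger\big),
\qquad I={\rm diag}({\bf 1}_{N_f/2},-{\bf 1}_{N_f/2}).
\label{coset}
\end{equation}
For massless quarks they predicted the spectrum of a Hermitean matrix model. In
the variable $x=\lambda V\Sigma$ its correlation functions are the determinants of
\begin{equation}
{\cal K}(x,y)=\frac{\sqrt x\sqrt y}{2}\,
\frac{J_{\frac{N_f+1}2}(x)J_{\frac{N_f-1}2}(y)-J_{\frac{N_f-1}2}(x)J_{\frac{N_f+1}2}(y)}{x-y},
\label{kernel}
\end{equation}
and ${\cal K}(x,x)$ is their microscopic spectral density. For odd $N_f$ they found
an unbalanced Grassmannian, and they linked the phase of the determinant to the
Chern-Simons term. Symmetry breaking was an input to their argument, and they ended
by asking what causes it.

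The kernel (\ref{kernel}) has since been shown not to depend on the matrix
potential \cite{univ}. The spectral density has been rederived from the effective
Lagrangian \cite{eff}, and the model has been tested in quenched simulations
\cite{num}. For Chern-Simons level $k$, Komargodski and Seiberg proposed the
unbroken group $U(N_f/2+k)\times U(N_f/2-k)$ \cite{KS}, and a matrix model with this
pattern was constructed in \cite{KKV}. Dumitrescu and Maldacena found such patterns
perturbatively in magnetic fields strong enough to make the coupling weak
\cite{DM}. None of these works derives the eigenvalue distribution from the gauge
theory.

Here we give such a derivation, at fixed $N_c$ and arbitrary coupling, for a
spatial Dirac operator of index $n>0$ and with the zero-temperature limit taken
before the spatial volume grows. Viewed along Euclidean time, the Dirac equation
describes a wire with $n$ more channels in one direction than in the other. We
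show that the paired channels decay, that the gauge field scrambles the remaining
ones into a Haar distributed $n\times n$ matrix, and that a small quark mass acts
on them as a chemical potential. The result is an exact law for every $n$, which
turns into (\ref{coset}) and (\ref{kernel}) as $n\to\infty$.

Several parts of this picture have precedents. Unpaired chiral channels are known
to escape localization in disordered wires \cite{wire}. Our lower bound on $\Sigma$
is the value for free fermions in a magnetic field \cite{GMS}, and is close in
spirit to the spectral flow inequalities of Vafa and Witten \cite{VW}. The statement
about the vacuum is an analogue of Lieb's theorem \cite{Lieb}. The limiting matrix
integral is that of one-dimensional QCD, whose relation to (\ref{coset}) was noticed
in \cite{RV}. The new difficulty is the fermion determinant, which correlates all
times and changes the measure by a factor exponential in the time extent. We handle
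it by combining Nummelin's splitting technique \cite{Num} with norm-weighted products
of random matrices, of the kind studied in \cite{GL}.

\medskip
We work on a finite spatial lattice $\Lambda$ with $T$ periodic time slices, so that
$V=T|\Lambda|$. Masses and eigenvalues are measured in units of the inverse time
step, and $a$ is the ratio of the time step to the spatial spacing. The spatial links
of a slice form a field $U$ in a set ${\cal U}$, and the temporal links form an
element $R\in SU(N_c)^\Lambda$. Both are integrated with Haar measure, normalized to
total mass one. Of the gauge weight $w(U',R,U)$ of a time step we require only
\begin{equation}
0<\inf w\le\sup w<\infty,\qquad w(U,R^{-1},U')=w(U',R,U).
\label{w}
\end{equation}
Wilson's action satisfies (\ref{w}) for all values of the spatial and temporal
couplings.

On each slice a quark lives in a space ${\cal H}_+\oplus{\cal H}_-$ of dimension
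$p+q$, $q\ge1$, with $\gamma=\pm1$ on ${\cal H}_\pm$. Its Hamiltonian $h(U)$ is
Hermitean and anticommutes with $\gamma$. The index is $n=p-q$. Successive slices are
joined by a unitary map $\cR(U',R,U)$ that commutes with $\gamma$. We consider two
discretizations.

{\it Overlap quarks} \cite{ov}. Here $\Lambda$ is an $L\times L$ torus with an
external $U(1)$ flux $B=2\pi N_\phi/L^2$ per plaquette. Let $D_W$ be the
two-dimensional Wilson-Dirac operator, and let $P(U)$ project on the negative
spectrum of $H=\sigma_3(D_W-1)$. For ${\cal U}$ we take any connected, open, gauge
invariant set that contains $U=1$ and on which $H$ is invertible, such as a component
of the admissible fields \cite{HJL}. Then ${\cal H}_+$ is the range of $P(U)$, and
${\cal H}_-$ is a separate copy of the space of lower spinor components. We set
$h=a(W+W^\dagger)$, where $W=1-\sigma_3:{\cal H}_+\to{\cal H}_-$ is the chiral
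overlap operator. On ${\cal H}_-$ we put $\cR=R$. On ${\cal H}_+$ we let $\cR$ be the
unitary polar factor of $P(U')RP(U)$, which by analyticity is defined almost
everywhere. This describes one two-component fermion. For small $B$, and with a
suitable orientation, the index theorem gives $n=N_cN_\phi$ \cite{index}. We choose
orthonormal frames in ${\cal H}_+$ measurably, and smoothly near $U=1$.

{\it Staggered quarks} \cite{KoSu}. Here $\Lambda$ is any connected bipartite graph,
${\cal U}$ contains all fields, and ${\cal H}_\pm$ are the color vectors on the two
sublattices. We set $\cR=R$ and $h_{xy}=a\eta_{xy}U_{xy}$, with nonzero hopping
amplitudes $\eta_{xy}=\bar\eta_{yx}$ on the links. The index is $N_c$ times the
excess of one sublattice. For K\"ahler-Dirac quarks on a closed surface this excess
is the modulus of the Euler characteristic.

In both cases the time of the quarks is kept continuous \cite{BSS}. The Dirac
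operator is $\hat D=\gamma(\partial_t+h(U_t))$ on each unit time interval, with
matching conditions $\cR$ at integer times and antiperiodic boundary conditions. It
is anti-Hermitean. Its eigenvalues $i\lambda_j$, with their multiplicities, are given
by the zeros $\lambda_j$ of
\begin{equation}
\Delta(\lambda)=\frac{\det(1+g(\lambda))}{\sqrt{\det g(\lambda)}},\qquad
g(\lambda)=\prod_{t=1}^{T}\cR_t\,e^{i\lambda\gamma-h(U_t)},
\label{Delta}
\end{equation}
where later times stand to the left. We write $g=g(0)$, so that
$\det g(\lambda)=e^{in\lambda T}\det g$. For real $\lambda$ the matrix $g(\lambda)$
preserves the form $\gamma$. It therefore lies in $U(p,q)$, and $\Delta(\lambda)$ is
real. The fermion determinant is $\det(\hat D+m)=\Delta(im)$. The sign ambiguity of
the square root, which expresses the parity anomaly \cite{Red}, cancels for even
$N_f$ in
\begin{equation}
Z_T(m)=\int\prod_t dU_t\,dR_t\,w(U_{t+1},R_t,U_t)\prod_{f=1}^{N_f}\Delta(im_f).
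\label{Z}
\end{equation}

Let $\Gamma(g)$ denote the action of a matrix on the Fock space
${\cal F}=\bigwedge{\mathbb C}^{p+q}$, and $d\Gamma$ its differential. Then
$\Tr\Gamma(g)=\det(1+g)$. The fermion number is $\hat N=d\Gamma(1)$, and the charge is
$Q=\hat N-(p+q)/2$. We have $Z_T(m)=\Tr\bT(m)^T$, where the transfer operator on
$L^2({\cal U};{\cal F}^{\otimes N_f})$ has the kernel
\begin{equation}
\int dR\,\frac{w}{(\det\cR)^{N_f/2}}\bigotimes_f e^{nm_f/2}\,
\Gamma\big(e^{-(h(U')+m_f\gamma)/2}\,\cR\,e^{-(h(U)+m_f\gamma)/2}\big).
\end{equation}
It is Hilbert-Schmidt, and by (\ref{w}) it is self-adjoint for real masses. It
extends in a flavor covariant way to mass matrices. With the vacuum energy
$E_0(m)=-\log\|\bT(m)\|$, the zero-temperature condensate is
\begin{equation}
\Sigma=\lim_{m\downarrow0}\frac{E_0(0)-E_0(mI)}{N_f|\Lambda|\,m}.
\label{Sigma}
\end{equation}

The matrix model that will appear is an integral over $S\in U(n)$. Write the
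eigenvalues of $S$ as $-e^{-i\theta_j}$. Let $F$ be a finite product of linear
statistics $\sum\phi(\theta)$, where each $\phi$ is continuous with compact support
and the sum runs over the periodic set $\{\theta_j+2\pi{\mathbb Z}\}$. For an integer
$0\le r\le N_f$ put
\begin{equation}
{\cal Z}_r[F;\mu]=\int_{U(n)}dS\,F\,(\det S)^{-r}\prod_{f=1}^{N_f}
e^{n\mu_f/2}\det(1+e^{-\mu_f}S).
\label{model}
\end{equation}
Up to a constant, the joint density of the angles is
\begin{equation}
\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^2\;\prod_{j=1}^n\Big[e^{ik\theta_j}
\prod_{f=1}^{N_f}\sin\frac{\theta_j-i\mu_f}2\Big],\qquad k=r-\frac{N_f}2.
\label{jpd}
\end{equation}
By the dual Cauchy identity \cite{BG}, $\chi_r(\mu)={\cal Z}_r[1;\mu]$ is the
character $\Tr e^{-\sum\mu_fQ_f}$ of the irreducible flavor multiplet whose Young
diagram has $r$ rows of length $n$, with the charges centered so that
$-n/2\le Q_f\le n/2$.

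\medskip\noindent
{\bf Theorem 1.} {\it Let $N_c\ge3$ and $n\ge1$, let $N_f\ge2$ be even, and let $w$
satisfy (\ref{w}). For overlap quarks assume in addition $0<B\le B_0$ and
$a\le a_0$. Here $B_0>0$ is an absolute constant, and $a_0>0$ depends on $N_c$, $L$
and the external field, but not on $w$.

(a) The limit (\ref{Sigma}) exists, and $\kappa=2|\Lambda|\Sigma/n\ge1$. For overlap
quarks this reads $\Sigma\ge N_cB/4\pi$.

(b) The largest eigenvalue of $\bT(0)$ exceeds all others in modulus, and its
eigenspace is one copy of the multiplet $\chi_{N_f/2}$.

(c) Let $Z_T[F;m]$ be (\ref{Z}) with $F$ inserted and evaluated on the points
$\kappa T\lambda_j$. Then, locally uniformly in $\mu\in{\mathbb C}^{N_f}$,}
\begin{equation}
\lim_{T\to\infty}\frac{Z_T[F;\mu/\kappa T]}{Z_T(0)}
=\frac{{\cal Z}_{N_f/2}[F;\mu]}{\chi_{N_f/2}(0)}.
\label{main}
\end{equation}

The gauge action thus enters the microscopic spectrum only through $\Sigma$.

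\medskip
The proof rests on four lemmas, for which we need some notation. We write $s=N_f$.
Constants may depend on everything except lengths in the time direction, and $\asymp$
means equality up to such constant factors. Let $G=U(p,q)$ for overlap quarks and
$G=SU(p,q)$ for staggered quarks, and let $K$ be the subgroup of unitary matrices in
$G$. Choose an orthonormal basis
\[
e_1,\dots,e_q,\ c_1,\dots,c_n,\ \bar e_q,\dots,\bar e_1,\qquad
\gamma e_i=\bar e_i,\quad\gamma c_i=c_i,
\]
and call the three spans ${\cal E}$, ${\cal C}$ and $\bar{\cal E}$. Put
$\Omega=e_1\wedge\dots\wedge e_q$ and $\zeta(g)=\langle\Omega,\Gamma(g)\Omega\rangle$.
Let $\Pi$ be the orthogonal projector on ${\cal F}_0=\Omega\wedge\bigwedge{\cal C}$,
a space of dimension $2^n$.

We use two standard decompositions of $g\in G$. The Cartan decomposition is
\[
g=u\,{\rm diag}(e^{z_1},\dots,e^{z_q},1,\dots,1,e^{-z_q},\dots,e^{-z_1})\,u',
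\]
with $u,u'\in K$ and $z_1\ge\dots\ge z_q\ge0$. It gives
\begin{equation}
\Gamma(g)=\|\Gamma(g)\|\;\Gamma(u)\,\big[\Pi+O(e^{-z_q})\big]\,\Gamma(u'),
\label{cartan}
\end{equation}
where the bracket is diagonal and equals $1$ on ${\cal F}_0$. The Iwasawa
decomposition is $g=u\tau$ with $u\in K$. Here $\tau$ is upper triangular, its
${\cal C}$ block is the unit matrix, and its diagonal is
$(d_1,\dots,d_q,1,\dots,1,d_q^{-1},\dots,d_1^{-1})$. The number $d_i$ is the distance
of $ge_i$ from the span of $ge_1,\dots,ge_{i-1}$. In particular
$\Gamma(g)\Omega=d_1\cdots d_q\,\Gamma(u)\Omega$. It follows that the function
$\varphi(g)=\int_K\|\Gamma(gu)\Omega\|^sdu$ satisfies
\begin{equation}
\int_K\varphi(gug')\,du=\varphi(g)\varphi(g'),\qquad
\varphi_0\le\frac{\varphi(g)}{\|\Gamma(g)\|^s}\le1,
\label{sph}
\end{equation}
where $\varphi_0=\int_K|\zeta(u)|^sdu>0$. The ratio tends to $\varphi_0$ as
$z_q\to\infty$.

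A {\it string} is a sequence of $\ell$ time steps, and its matrix $g$ is the product
in (\ref{Delta}). Let $\omega_\ell^{U'U}$ be the pure gauge measure, with density
$\prod w$, on strings from $U$ to $U'$. Let $\omega_\ell$ be the same measure with both
ends integrated. Finally, let $b$ and $b'$ be independent and distributed by Haar
measure on $\{b\in G:\|b\|\le2\}$. This law is invariant under $K$ on both sides.

\medskip\noindent
{\bf Lemma 1.} {\it There are $\ell_0$ and $\epsilon>0$ such that, for all $U$ and
$U'$, the distribution of $g$ under $\omega_{\ell_0}^{U'U}$ is at least $\epsilon$
times the distribution of $bb'$.}

\medskip\noindent
{\it Proof.} Write $\cR(R)=\cR(1,R,1)$ for $R$ in a small connected symmetric
neighborhood of $1$. Note that $\cR(R^{-1})=\cR(R)^{-1}$. Let $h_*$ be $h(1)$ for
staggered quarks and $h(1)/a$ for overlap quarks. It has the form $h_0\otimes1$, where
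the second factor is color. By a word we mean a product of factors $\cR(R)$ and
$e^{\pm h_*}$. Let ${\mathfrak s}$ be the real span of all conjugates, by words, of the
tangent vectors $d\cR\,\cR^{-1}$. Being invariant under conjugation by words,
${\mathfrak s}$ is a Lie algebra. It is stable under ${\rm ad}\,h_*$, which is
diagonalizable with real eigenvalues and hence a polynomial in its exponential. We
first show that ${\mathfrak s}$ is the Lie algebra of $G$.

Let ${\cal A}$ be the set of matrices $X$ for which $X\otimes sl(N_c)$ lies in the
complex span of ${\mathfrak s}$. For matrix units in any color basis,
$[X\otimes E_{12},X'\otimes E_{23}]=XX'\otimes E_{13}$. Since $N_c\ge3$, this makes
${\cal A}$ an associative algebra. It is stable under ${\rm ad}\,h_0$. For staggered
quarks it contains the site projectors $\delta_x$, and hence the hopping terms
$\delta_x[h_0,\delta_y]$. As $\Lambda$ is connected, ${\cal A}$ is the full matrix
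algebra.

For overlap quarks write $P(1)=P_0\otimes1$, and label spinor components by $\pm$. We
use three facts:
\begin{itemize}
\item[(i)] $0<P_0(x,x)<1$ as a $2\times2$ matrix;
\item[(ii)] the pairs $x,y$ with $P_0^{--}(x,y)\ne0$ connect $\Lambda$;
\item[(iii)] for each $x$ there is a $y$ with $P_0^{-+}(y,x)\ne0$.
\end{itemize}
On the infinite lattice at $B=0$, $P_0=(1-\hat n\cdot\sigma)/2$ in momentum space,
with $\hat n$ the unit vector along $(\sin k_2,-\sin k_1,1-\cos k_1-\cos k_2)$. Then (i)
holds because $\hat n$ is not constant, and (iii) is clear. The function $1+\hat n_3$
vanishes only at zero momentum, so it has no nontrivial period. The support of its
Fourier coefficients therefore generates ${\mathbb Z}^2$, which is (ii). These facts
involve only matrix elements at bounded distance. Since $H^2\ge1-O(B)$ \cite{HJL},
$P_0$ is uniformly approximated by polynomials in $H$, and the facts persist for
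$0<B\le B_0$. Note that a small $B$ forces $L$ to be large.

The tangent vectors at $R=1$ show that $P_0\delta_xP_0\oplus\delta_x\in{\cal A}$. By (i)
the powers of this matrix converge to $0\oplus\delta_x$. Hence ${\cal A}$ contains
$0\oplus\delta_x$ and $P_0\delta_xP_0\oplus0$, and after commuting with $h_0$ also $W$
and $W^\dagger$. Since $WW^\dagger=4P_0^{--}$, fact (ii) shows that these generate all
matrices on ${\cal H}_-$. If the self-adjoint algebra they generate were reducible, it
would have an invariant subspace orthogonal to ${\cal H}_-$. This subspace is
annihilated by $W$, so its vectors $v$ have no lower component. The same must hold for
$P_0\delta_xv$, and (iii) gives $v=0$. So ${\cal A}$ is again the full matrix algebra.

In both cases we conclude that ${\mathfrak s}\supset su(p,q)$. For overlap quarks we
must also show that $\det\cR(R)$ is not constant. Take $R$ diagonal and supported at
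one site $x$, and let $t_1,t_2$ be the eigenvalues of $P_0(x,x)$. Then $\det\cR$ is the
product, over the eigenvalues $y$ of $R_x$, of the phases of
$\psi(y)=(1-t_1+t_1y)(1-t_2+t_2y)$. If it were constant, then $\arg\psi(e^{i\theta})$
would be additive near $\theta=0$, again because $N_c\ge3$. This means
$\psi(y)/\psi(1/y)=y^{2(t_1+t_2)}$. By (i) the left side has a double zero at $y=0$, so
$t_1+t_2=1$. Summing over $x$ gives $n=0$, a contradiction.

Thus ${\mathfrak s}$ is the Lie algebra of $G$. By multiplying finitely many conjugates
of words $\cR(R)\cR(R_0)^{-1}$, we get a word that takes the value $1$ at a regular
point. Regular means that the differential with respect to the $R$'s is onto. We next
find a string with this property.

Let $\varepsilon$ run over the diagonal sign matrices in $SU(N_c)$. They commute and
sum to zero, so
\begin{equation}
\prod_\varepsilon e^{-h_0\otimes\varepsilon}=1 .
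\label{signs}
\end{equation}
For staggered quarks each factor is a time step with $U=\varepsilon$ on all links. By
(\ref{signs}), $e^{h_*}$ and $R$ are then matrices of strings, and so is every word.

For overlap quarks, the proof that $0\oplus\delta_x\in{\cal A}$ did not use $h_*$. The
connected Lie group generated by the $\cR(R)$ alone therefore contains
$1\oplus\varepsilon$, which conjugates $h_*$ to $h_0\otimes\varepsilon$. By
(\ref{signs}) we can eliminate $e^{+h_*}$ from our word. Now replace each $\cR$ by the
time step $\cR e^{-ah_*}$, and each $e^{-h_*}$ by $\lfloor1/a\rfloor$ trivial time
steps. As $a\to0$ the resulting string converges to the word in $C^1$. For $a\le a_0$ it
therefore takes the value $1$ at a regular point.

The values of this string at regular points cover a neighborhood of $1$. Since $G$ is
connected, those of a sufficiently long concatenation cover any given compact set. By
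the implicit function theorem and compactness, the distribution of $g$ over the
temporal links then dominates a multiple of Haar measure on that set. The bound is
uniform under small changes of the spatial fields. We join the string to $U$ and $U'$ by
one more step at each end, which multiplies $g$ by bounded elements of $G$. The lemma
follows, because $w$ is bounded below and $bb'$ has a bounded density with compact
support. \qed

We call a string of length $\ell_0$ a {\it cell}. By Lemma 1 the measure on a cell
splits into two nonnegative parts, which we call {\it marked} and {\it unmarked}. After
enlarging the sample space, a marked cell has total mass $\epsilon$ and matrix $bb'$,
with the same law of $(b,b')$ for all end slices.

Put $A_\ell=\int\|\Gamma(g)\|^sd\omega_\ell$. Inserting a cell between two strings gives
$A_{\ell+\ell'}\asymp A_{\ell+\ell'+\ell_0}\asymp A_\ell A_{\ell'}$, where the lower bound
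comes from the marked part and (\ref{sph}). Hence $\log A_\ell$ stays within a bounded
distance of a linear function of $\ell$. Multiplying $w$ by a constant, we assume from
now on that
\begin{equation}
A_\ell\asymp1.
\label{A}
\end{equation}
The same holds uniformly for fixed end slices, as one sees by removing the first and
last steps.

Now cut every marked cell between its two factors. A {\it piece} of length $j\ge1$
consists of the later factor $b$ of a marked cell, then $j-1$ unmarked cells, and then
the earlier factor $b'$ of the next marked cell. Let $\nu$ be the resulting measure on
pieces, with one factor $\epsilon$ and all $j$ junction slices integrated. Summing over
the markings of a long string gives products of copies of $\nu$. For each length, the
$\nu$-distribution of the matrix of a piece is invariant under $K$ on both sides.

Let $\nu_j$ be the integral of $\varphi$ over pieces of length $j$. It is comparable to
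the integral of $\|\Gamma\|^s$ over $j-1$ unmarked cells. Define $v_m$ by
$\sum_mv_mx^m=(1-\sum_j\nu_jx^j)^{-1}$. For $m\ge1$, (\ref{sph}) and (\ref{A}) give
\[
v_m=\epsilon\int\varphi(b'gb)\,db'\,d\omega_{(m-1)\ell_0}\,db\asymp1 .
\]
Letting $x\uparrow1$ we obtain
\begin{equation}
\sum_j\nu_j=1,\qquad\sum_jj\,\nu_j<\infty .
\label{renew}
\end{equation}

In the next lemma $\Gamma=\Gamma(g)$, and $\dot\Gamma$ is the derivative of
$\Gamma(g(\lambda))$ at $\lambda=0$. The constant $\kappa$ introduced there will be
identified with $2|\Lambda|\Sigma/n$ at the end.

\medskip\noindent
{\bf Lemma 2.} {\it There are $\alpha\in{\mathbb C}$ and $\kappa\ge1$ such that, for
every $z>0$, as $\ell\to\infty$ and uniformly in $U,U'$,}
\begin{equation}
\int_{z_q(g)\le z}\|\Gamma\|^s\,d\omega_\ell^{U'U}\to0,\qquad
\int\big\|\ell^{-1}\dot\Gamma-(\alpha+i\kappa\hat N)\Gamma\big\|^s\,d\omega_\ell^{U'U}\to0.
\label{L2}
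\end{equation}

\noindent
{\it Proof.} 1. We construct a stationary sequence of pieces. Take $u_0$ Haar
distributed on $K$. Given the past, draw the $j$th piece from the measure
$\|\Gamma(gu_{j-1})\Omega\|^sd\nu$. This is a probability measure by (\ref{renew}) and
right invariance. Call the matrix of the piece $g_j$, and decompose
$g_ju_{j-1}=u_j\tau_j$. By invariance, the triple consisting of $u_j$, $\tau_j$ and the
length is independent of the past, and $u_j$ is Haar distributed. We fill in the
interior of each marked cell according to its conditional law given the two adjacent
pieces. The resulting sequence is stationary and finitely dependent, hence ergodic. The
$\tau_j$ are independent and identically distributed, and the mean length is finite.
The first $J$ pieces have the law $\varphi(g_J\cdots g_1)\,d\nu^{\otimes J}$. We write
$\E$ for expectations in this process.

2. We claim that $\E\log d_i>0$ for all $i$. These variables are integrable, being
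bounded by a constant times the length. Their law is given by the Iwasawa decomposition
of $gu$ under $(d_1\cdots d_q)^sd\nu\,du$. Multiply $u$ on the right by the element of
$K$ that maps $e_q\to i\bar e_q$ and $\bar e_q\to ie_q$ and fixes the other basis
vectors. This preserves $d_1,\dots,d_{q-1}$ and changes $d_q$ into some $d_q'$.

The numbers $d_q$ and $d_q'$ are the lengths of $gue_q$ and $gu\bar e_q$ after
projecting out $gue_1,\dots,gue_{q-1}$. The removed vectors are $\gamma$-orthogonal to
all vectors involved, so the two projections still have $\gamma$-product $1$. Hence
$d_qd_q'\ge1$. This implies $d_q^s\log d_q+d_q'^s\log d_q'\ge0$, with equality only if
$d_q=d_q'=1$. Since $g$ has a density, equality has measure zero, and $\E\log d_q>0$.
For $i<q$, $d_i$ is at least the distance of $gue_i$ from the span of all the other
$gue_l$. That distance has the law of $d_q$, because $K$ contains the simultaneous
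permutations of the $e_l$ and the $\bar e_l$. The claim follows.

3. Put $\hG_j=\Gamma(\tau_j)/(d_1\cdots d_q)$ and $\hG_{J,j}=\hG_J\cdots\hG_{j+1}$. The
matrix $\hG_j$ fixes ${\cal F}_0$ pointwise. On ${\cal F}/{\cal F}_0$ it is triangular,
and its diagonal entries are nonempty products of the $d_i^{-1}$. Almost surely
$\|\hG_j\|=e^{o(j)}$, and by step 2 a product of diagonal entries over any $m$
consecutive indices below $J$ is at most $e^{-cm+o(J)}$. An entry of a product of
triangular matrices is a sum of polynomially many terms, each with boundedly many
off-diagonal factors. So the product on the quotient decays exponentially, and
\begin{equation}
\hG_{J,j}\to\Pi_j\quad\hbox{almost surely as }J\to\infty,
\label{proj}
\end{equation}
where $\Pi_j$ is a projector onto ${\cal F}_0$, in general not orthogonal. It has rank
$2^n$, so (\ref{cartan}) shows that $z_q(g_J\cdots g_1)\to\infty$.

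For every $u\in K$ we have $\E\|\hG_1\Gamma(u)\Omega\|^s=\sum_j\nu_j=1$. Since
$\hG_{J,0}\Gamma(u)\Omega$ is a multiple of some $\Gamma(u')\Omega$, the integral
$\int_K\|\hG_{J,0}\Gamma(u)\Omega\|^sdu$ is a martingale of mean one. By Doob's
inequality and (\ref{sph}), $\sup_J\|\hG_{J,0}\|$ exceeds $x$ with probability
$O(x^{-s})$. As $s\ge2$, this supremum is integrable.

4. Assign to piece $j$ its unmarked cells and the marked cell that ends it, and let
$\ell_j$ be their total duration. Differentiating these cells with respect to $\lambda$
inserts $d\Gamma(X_j)$ to the left of $\hG_j$, where
\begin{equation}
X_j=i\int_0^{\ell_j}G_t\gamma G_t^{-1}dt=i\int_0^{\ell_j}G_tG_t^\dagger\gamma\,dt .
\label{X}
\end{equation}
Here $G_t\in G$ propagates from time $t$ to the end of the piece and then applies
$u_j^{-1}$. We have $\|d\Gamma(X_j)\hG_j\|\le\Xi_j$, with
\[
\Xi_j=C\sum\frac{\|\Gamma_>\|\,\|\Gamma_<\|}{\|\Gamma(g_ju_{j-1})\Omega\|}.
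\]
The sum runs over the junction slices of the piece, and $\Gamma_>$ and $\Gamma_<$ belong
to the parts after and before the junction. The variable $\Xi_j$ is independent of the
later $\tau$'s. Moreover
$\E\,\Xi_j\le C\int\sum\|\Gamma_>\|^s\|\Gamma_<\|^sd\nu\le C'(\sum_i\nu_i)^2$, as one
sees by deleting a cell next to the junction. We claim that almost surely
\begin{equation}
\frac1J\sum_{j\le J}\hG_{J,j}\,d\Gamma(X_j)\,\hG_j\,\hG_{j-1,0}\;\to\;
\E\big[\Pi_1d\Gamma(X_1)\Pi\big]\,\Pi_0 .
\label{erg}
\end{equation}
By the ergodic theorem, the limiting error from replacing $\hG_{J,j}$ by $\Pi_j$ is at
most $\sup_j\|\hG_{j,0}\|\;\E\,\Xi_1\;\E\sup_{J\ge m}\|\hG_{J,0}-\Pi_0\|$ for every $m$.
This tends to zero as $m\to\infty$, by step 3. By (\ref{proj}) we may also replace
$\hG_{j-1,0}$ by $\Pi_0=\Pi\,\Pi_0$. Since $\hG_j\Pi=\Pi$, the ergodic theorem then gives
(\ref{erg}).

It remains to compute the expectation. With $\tau=\tau_J\cdots\tau_2$ we have
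$\Pi_1d\Gamma(X_1)\Pi=\lim_J\Pi\,d\Gamma(\tau X_1\tau^{-1})\Pi$. For any matrix $X$, the
operator $\Pi\,d\Gamma(X)\Pi$ acts on ${\cal F}_0$ as
$\Tr X_{\cal EE}+d\Gamma(X_{\cal CC})$. The matrix $\tau X_1\tau^{-1}$ again has the form
(\ref{X}), and for $c\in{\cal C}$
\[
\langle c,G_tG_t^\dagger\gamma c\rangle=\|G_t^\dagger c\|^2
\ge\langle G_t^\dagger c,\gamma G_t^\dagger c\rangle=\|c\|^2 .
\]
Therefore $\Pi_1d\Gamma(X_1)\Pi$ is a scalar plus $i\,d\Gamma(Y)$, with $Y$ Hermitean on
${\cal C}$ and $Y\ge\ell_1$. Multiplying $u_0$ on the right by an element of $SU({\cal C})$
preserves the law of the process and conjugates $Y$. Hence $\E Y=\kappa\,\E\ell_1$ with a
number $\kappa\ge1$. The right side of (\ref{erg}) is thus
$\E\ell_1\,(\alpha+i\kappa\hat N)\Pi_0$ for some constant $\alpha$.

5. We have shown that, almost surely along the ends of the pieces, $z_q\to\infty$ and
$\|\ell^{-1}\dot\Gamma-(\alpha+i\kappa\hat N)\Gamma\|/\|\Gamma\|\to0$. Neither property is
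affected by boundedly many steps at the ends. On the event that some piece ends at total
length $m+1$, the $m$ intermediate cells have a law comparable to
$\|\Gamma\|^sd\omega_{m\ell_0}$, by step 1. So both properties hold in measure with respect
to $\|\Gamma\|^sd\omega_\ell^{U'U}$, uniformly in the end slices. This proves the first
half of (\ref{L2}).

6. The second half follows once $(\|\dot\Gamma\|/\ell\|\Gamma\|)^s$ is known to be uniformly
integrable. By convexity it suffices to show this for $\Theta_t^s$, uniformly in $t$ and
$\ell$, where $\Theta_t=\|\Gamma_>\|\|\Gamma_<\|/\|\Gamma\|$ and the string is cut at time
$t$. Lay $m$ cells starting at $t$. If they do not fit, $\Theta_t$ is bounded by a constant
$C_m$. Strings in which all of them are unmarked contribute at most $C\nu_{m+1}$ to the
integral of $\Theta_t^s$, and this is small for large $m$. Otherwise write $g=g_1bb'g_2$ at
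the first marked cell. The Cartan decompositions of $g_1$ and $g_2$ give
$\Theta_t\le C_m/|\zeta(ubb'u')|$ with $u,u'\in K$ independent of $b,b'$. The law of this
bound does not depend on $u,u'$, and the bound is almost surely finite. Since
$\|\Gamma_>\|\|\Gamma_<\|\le C_m\|\Gamma(g_1)\|\|\Gamma(g_2)\|$, uniform integrability
follows from (\ref{A}). \qed

For a matrix function $\Phi$ of a string put
$|\Phi|_\ell=\sup_{U,U'}(\int\|\Phi\|^sd\omega_\ell^{U'U})^{1/s}$. This norm is
submultiplicative under concatenation, and $|\Gamma|_\ell\le C$ by (\ref{A}). The function
\[
\widetilde\Gamma(\lambda)=e^{-\lambda\ell(\alpha+i\kappa\hat N)}\,\Gamma(g(\lambda))
\]
is multiplicative under concatenation, because $\hat N$ commutes with every factor.

\medskip\noindent
{\bf Lemma 3.} {\it As $T\to\infty$, $|\widetilde\Gamma(z/T)-\Gamma|_T\to0$ locally
uniformly in $z\in{\mathbb C}$.}

\medskip\noindent
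{\it Proof.} Telescoping $\widetilde\Gamma(\lambda)-\Gamma$ one step at a time gives
$|\widetilde\Gamma(\lambda)|_\ell\le C+C|\lambda|\sum_{t<\ell}|\widetilde\Gamma(\lambda)|_t$
for $|\lambda|\le1$. Hence $|\widetilde\Gamma(\lambda)|_\ell\le Ce^{C|\lambda|\ell}$. Now
telescope in blocks of a fixed length $\ell$. By Lemma 2 the difference on one block has
norm at most $|\lambda|\ell\delta_\ell+C_\ell|\lambda|^2$, where $\delta_\ell\to0$. For
$\lambda=z/T$ the factors on either side of the block have bounded norm. There are at most
$T/\ell$ full blocks, and an incomplete block contributes $O(C_\ell/T)$. The total is
$O(\delta_\ell+C_\ell/T)$. Let $T\to\infty$ and then $\ell\to\infty$. \qed

We now close the string into a ring, with measure $\omega_T^\circ=\int dU\,\omega_T^{UU}$.

\medskip\noindent
{\bf Lemma 4.} {\it There are numbers $C_T\asymp1$, tending to $1$ along the multiples of
$\ell_0$, with the following property. Let $\Phi$ be a continuous function of polynomials
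${\cal P}(y)$ of degree at most $p+q$, such that $\Phi(c{\cal P})=|c|^s\Phi({\cal P})$ for
all $c\in{\mathbb C}$. Then, as $T\to\infty$,}
\begin{equation}
\int\Phi\big(\det(1+yg)\big)\,d\omega_T^\circ
=C_T\int_{U(n)}\Phi\big(y^q\det(1+yS)\big)\,dS+o(1).
\label{ring}
\end{equation}

\noindent
{\it Proof.} Lay $m=\lfloor T/\ell_0\rfloor$ cells on the ring. Rings with no marked cell
contribute $O(\nu_m)$. Rings whose first marked cell is the $j$th contribute $O(\nu_j)$,
uniformly in $T$. By (\ref{renew}) it is enough to treat a fixed $j$.

In that case $\det(1+yg)=\Tr[y^{\hat N}\Gamma(bb')\Gamma(g')]$. The matrix $g'$ of the rest
of the ring is independent of $b,b'$, and its measure is at most $\omega_{T-\ell_0}$. By
Lemma 2 we may drop the error term in (\ref{cartan}) for $g'$. The two factors from $K$
can then be absorbed into $g_*=bb'$. What remains is $\|\Gamma(g')\|$ times
\[
\Tr\big[y^{\hat N}\Pi\,\Gamma(g_*)\Pi\big]=\zeta(g_*)\,y^q\det(1+yS),\qquad
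S=g_{*{\cal CC}}-g_{*{\cal CE}}\,g_{*{\cal EE}}^{-1}\,g_{*{\cal EC}} .
\]
This is Schur's formula for the principal minors of $g_*$ that contain the block
${\cal E}$ and avoid $\bar{\cal E}$.

The matrix $S$ is unitary. Indeed, for $c\in{\cal C}$ the vector
$v=c-g_{*{\cal EE}}^{-1}g_{*{\cal EC}}c$ has $\gamma$-norm $\|c\|^2$, while $g_*v$ lies in
$Sc+\bar{\cal E}$ and has $\gamma$-norm $\|Sc\|^2$. Any $S_0\in U({\cal C})$ extends to an
element of $K$ that acts by a phase on ${\cal E}\oplus\bar{\cal E}$. Multiplying $g_*$ on
the left by this element sends $S$ to $S_0S$ and preserves $|\zeta|$. So $S$ is Haar
distributed and independent of $|\zeta|$. This proves (\ref{ring}), with $C_T$ the integral
of $\|\Gamma(g')\|^s|\zeta(bb')|^s$ summed over $j$. The term $j=1$ is bounded below by
(\ref{A}).

By invariance, the mean of $|\zeta(bb')|^s$ is $\varphi_0$ times the mean of $\varphi(bb')$.
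Also $\varphi(g')/\|\Gamma(g')\|^s\to\varphi_0$ in measure. Thus $C_T$ is, up to $o(1)$, the
integral of $\varphi(b'g'b)$. Let $T=m\ell_0$. By (\ref{sph}) this integral factorizes over
the pieces of the ring. Sorting the markings by the piece that covers a given junction,
it equals $\sum_{j\le m}j\nu_jv_{m-j}$. Since $\nu_1>0$, the renewal theorem gives
$v_m\to1/\sum_jj\nu_j$, and the sum tends to $1$. \qed

\noindent
{\it Proof of Theorem 1.} Consider the entire functions
\[
\xi_T(\theta)=\Delta(\theta/\kappa T),\qquad
\xi^0(\theta)=(\det g)^{-1/2}\,\Tr\big[e^{i\theta Q}\Gamma(g)\big].
\]
Both are real on the real axis. Let $M_\rho$ denote the maximum modulus on the disc
$|\theta|\le\rho$. By Lemma 3 and Cauchy's formula there is a constant $\beta\in{\mathbb C}$
such that, for every $\rho$,
\begin{equation}
\int M_\rho\big(\xi_T-e^{\beta\theta}\xi^0\big)^s\,d\omega_T^\circ\to0,\qquad
\int M_\rho(\xi^0)^s\,d\omega_T^\circ\le C_\rho .
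\label{approx}
\end{equation}

Extend the test functions in $F$ continuously to ${\mathbb C}$, and choose $\rho$ so that
the disc contains their supports and the points $\pm i\mu_f$. With
$\xi^*(\theta)=\overline{\xi(\bar\theta)}$ define
\[
\Psi(\xi)=F(\hbox{zeros of }\xi)\prod_{f\le s/2}\xi(i\mu_f)\prod_{f>s/2}\xi^*(i\mu_f),
\qquad\Psi(0)=0 .
\]
Then $\Psi(c\xi)=|c|^s\Psi(\xi)$ and $Z_T[F;\mu/\kappa T]=\int\Psi(\xi_T)d\omega_T^\circ$.
If $\xi$ has $N$ zeros in the disc, dividing by their Blaschke factors gives
$M_\rho(\xi)\le(3/5)^NM_{3\rho}(\xi)$. Since $F$ grows polynomially in $N$, we get
$|\Psi(\xi)|\le CM_{3\rho}(\xi)^s$. Together with Hurwitz's theorem this makes $\Psi$
continuous, also at $\xi=0$. By Montel's theorem it is uniformly continuous on
$\{M_{4\rho}\le1\}$. Hence, for every $\delta>0$,
\[
|\Psi(\xi)-\Psi(\xi')|\le\delta\big(M_{4\rho}(\xi)^s+M_{4\rho}(\xi')^s\big)
+C_\delta M_{4\rho}(\xi-\xi')^s .
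\]
By (\ref{approx}) we may therefore replace $\xi_T$ by $e^{\beta\theta}\xi^0$, and Lemma 4
applies. It replaces $\xi^0$ by $\xi=e^{-in\theta/2}\det(1+e^{i\theta}S)$, for which
$\xi^*=\xi/\det S$. The result is
\begin{equation}
Z_T[F;\mu/\kappa T]=C_T\,\exp\Big(i\beta\sum_{f\le s/2}\mu_f+i\bar\beta\sum_{f>s/2}\mu_f\Big)\,
{\cal Z}_{s/2}[F;\mu]+o(1).
\end{equation}
Take $F=1$. Symmetry in the flavors shows that $\beta$ is real. Since $Z_T$ is real for
real masses, $\beta=0$. This proves (\ref{main}) with the constant $\kappa$ of Lemma 2. The
convergence is locally uniform by Vitali's theorem.

To identify $\kappa$, note that for even $T$ and real masses
\[
\|\bT\|^T\le Z_T\le\|\bT\|^{T-2}\,\Tr\bT^2 .
\]
So $\log Z_T(m)=-TE_0(m)+O(1)$, uniformly for small $m$. For a number $\mu>0$ the highest
weight gives $\log\chi_{s/2}(\mu I)=sn\mu/2+O(1)$, uniformly in $\mu$. Let $m\downarrow0$ and
choose even $T$ with $\kappa Tm\to\mu$. By (\ref{main}), every limit point of
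$(E_0(0)-E_0(mI))/m$ equals $\kappa sn/2+O(1/\mu)$. Letting $\mu\to\infty$ gives
$\Sigma=\kappa n/2|\Lambda|$. This proves (a) and (c).

Finally, Lemma 4 applied to $\Psi(\xi^0)$ with $F=1$ gives
\[
\Tr\big[e^{-\sum\mu_fQ_f}\,\bT(0)^T\big]=C_T\,\chi_{s/2}(\mu)+o(1).
\]
Thus $\|\bT(0)\|=1$. Along even multiples of $\ell_0$ we see that the eigenvalues $\pm1$
together carry the irreducible character $\chi_{s/2}$. Only one sign can therefore occur, and
it is $+1$ because $Z_T(0)\ge0$ for odd $T$. This proves (b). \qed

We can now compare with the predictions of \cite{VZ}. Since $\kappa T=2V\Sigma/n$, their
scaling variables are $\lambda V\Sigma=n\theta/2$ and $mV\Sigma=n\mu/2$.

\medskip\noindent
{\bf Corollary.} {\it Under the hypotheses of Theorem 1, the massless theory satisfies, as
$T\to\infty$,
\begin{equation}
\begin{split}
\frac1{V^2}\Big\langle\sum_j\frac1{\lambda_j^2}\Big\rangle&\to
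\frac{N_f\,\Sigma^2}{N_f^2-1}\Big(1+\frac{N_f}n\Big),\\
\frac1{V^2}\Big\langle\sum_{j\ne l}\frac1{\lambda_j\lambda_l}\Big\rangle&\to
-\frac{\Sigma^2}{N_f+1}\Big(1+\frac{N_f}n\Big).
\end{split}
\label{sum}
\end{equation}
Along any sequence of such theories with $n\to\infty$, taken after $T\to\infty$, the
partition function at fixed $mV\Sigma$ converges to (\ref{coset}), and the massless
correlation functions of $\lambda V\Sigma$ converge weakly to the determinants of
(\ref{kernel}).}

\medskip\noindent
{\it Proof.} The function $\Delta$ is of exponential type, and it is real and bounded on the
real axis. Cartwright's factorization gives $\Delta(\lambda)=\Delta(0)\prod_j(1-\lambda/\lambda_j)$,
with a symmetric cutoff on $|\lambda_j|$. The sums in (\ref{sum}) are understood with this
cutoff, and with their poles cancelled against the determinant. They are then Taylor
coefficients of $Z_T(m,-m,0,\dots)$ and $Z_T(m,0,\dots)$. The quadratic Casimir of the
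multiplet $\chi_r$ gives, for traceless $\mu$,
\begin{equation}
\frac{\chi_r(\mu)}{\chi_r(0)}=1+\frac{n(n+N_f)\,r(N_f-r)}{2N_f(N_f^2-1)}\sum_f\mu_f^2+\cdots .
\label{cas}
\end{equation}
For $r=N_f/2$ the character does not depend on $\sum\mu_f$, and (\ref{sum}) follows.

By Kirillov's character formula, $\chi_r(\mu)/\chi_r(0)$ is the average of
$\exp(-\Tr\mu X)$ over the Hermitean matrices $X$ with spectrum
$\frac n2({\bf 1}_r,-{\bf 1}_{N_f-r})+O(1)$, times an $n$-independent factor that equals $1$
at $\mu=0$. Hence
\begin{equation}
\lim_{n\to\infty}\frac{\chi_r(2x/n)}{\chi_r(0)}=\int_{U(N_f)}dX\,e^{\Tr xXI_rX^\dagger},
\qquad I_r={\rm diag}({\bf 1}_{N_f-r},-{\bf 1}_r),
\label{orbit}
\end{equation}
which is (\ref{coset}) for $r=N_f/2$. At $k=0$ and $\mu=0$, (\ref{jpd}) is the circular
Jacobi ensemble with weight $|1-e^{i\theta}|^{N_f}$. Its correlation functions in the variable
$n\theta/2$ converge to the determinants of (\ref{kernel}) \cite{CJ}. The periodic copies
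leave every compact set. \qed

The sum rules (\ref{sum}) are those of \cite{VZ}, multiplied by the exact factor $1+N_f/n$.
For overlap quarks $n\to\infty$ can be reached by letting $L\to\infty$ at fixed $B$, or even
with $B\to0$ as long as $BL^2\to\infty$. In either case the time step must satisfy $a\le a_0$
for each lattice.

\medskip
We turn to odd $N_f$ and the anomaly. A massive flavor shifts the Chern-Simons level by one
half \cite{Red}. Following the decoupling argument of \cite{KS}, we induce level $k$ by adding
$2k$ flavors of mass $M>0$ to the $N_f$ light ones. We assume that $r=N_f/2+k$ is an integer,
so that the total number $2r$ of flavors is even. The measure is now complex.

\medskip\noindent
{\bf Theorem 2.} {\it Let the gauge theory and the quarks be as in Theorem 1, but let $N_f$ be
even or odd, with $0<k<N_f/2$.

(a) Let $T\to\infty$ at fixed $MT$, and then let $MT\to\infty$. Then
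$Z_T[F;\mu/\kappa T,M]/Z_T(0,M)$ converges to ${\cal Z}_r[F;\mu]/\chi_r(0)$, where $\kappa$
belongs to the theory with $2r$ flavors.

(b) For every sufficiently small fixed $M>0$, depending on the lattice and the coupling, the
vacuum is one copy of the multiplet $\chi_r$ of the light flavors. There is a constant
$\kappa_M$, tending to $\kappa$ as $M\to0$, such that for traceless $\mu$}
\[
\lim_{T\to\infty}\frac{Z_T(\mu/\kappa_MT,M)}{Z_T(0,M)}=\frac{\chi_r(\mu)}{\chi_r(0)} .
\]

\noindent
{\it Proof.} Apply (\ref{main}) to $2r$ flavors. Apart from a constant, each massive flavor
contributes $\det(1+e^{-\kappa MT}S)$ to (\ref{model}). This tends to $1$ uniformly in $S$,
which gives (a).

For (b), Lemma 3 with $\beta=0$ and H\"older's inequality show that, in the theory with $2r$
flavors,
\[
\big\|\bT(\mu/\kappa T)^T-e^{-\sum\mu_fQ_f}\,\bT(0)^T\big\|\to0 .
\]
The top eigenvalue of $\bT(0)$ is isolated. It follows that the first order perturbation of
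$\bT$ on the vacuum space is $-\kappa\sum m_fQ_f$. A small $M>0$ therefore selects the sector
in which every massive flavor has $Q_f=-n/2$. By the computation in (a), the light flavors act
on this sector with the irreducible character $\chi_r$. By Schur's lemma the perturbed sector
is an exact eigenspace, and it is separated from the rest of the spectrum.

The first order perturbation of this eigenspace by a traceless light mass matrix transforms in
the adjoint representation of $SU(N_f)$. For a rectangular Young diagram, the adjoint occurs
exactly once in the product of the representation with its conjugate. Relative to the
eigenvalue, the perturbation is therefore $-\kappa_M\sum m_fQ_f$ for some number $\kappa_M$, and
$\kappa_M\to\kappa$ by continuity. Taking the $T$th power gives the limit, locally uniformly in
$\mu$. \qed

The massive flavors thus leave behind the factor $\exp(ik\sum\theta_j)$ in (\ref{jpd}), which
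is the Chern-Simons term of the matrix model. The density (\ref{jpd}) is periodic in the angles
precisely when $k+N_f/2$ is an integer. This is the quantization condition imposed by the parity
anomaly. By (\ref{orbit}), the partition function tends for $n\to\infty$ to the integral over
$U(N_f)/U(N_f/2+k)\times U(N_f/2-k)$ proposed in \cite{KS,KKV}. With
$\Sigma_M=\kappa_Mn/2|\Lambda|$, part (b) and (\ref{cas}) give
\begin{equation}
\frac1{V^2}\Big\langle\sum_j\frac1{\lambda_j^2}\Big\rangle\to
\frac{(N_f^2-4k^2)\,\Sigma_M^2}{N_f(N_f^2-1)}\Big(1+\frac{N_f}n\Big).
\end{equation}
For $k=1/2$ the prefactor is $\Sigma_M^2/N_f$, the odd flavor sum rule of \cite{VZ}. The
partition function in that paper is a sum over two Grassmannians exchanged by parity. Here the
sign of $M$ selects one of them.

\medskip
In summary, for the two lattice formulations considered, with nonzero index and at zero
temperature, random matrix statistics follow from the gauge theory at every coupling. No
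effective Lagrangian is used. In this setting the index also answers the question about the
mechanism: it protects $n$ channels, and these produce the condensate, fix the flavor content of
the vacuum and carry the random matrix.

The restrictions should be kept in mind. We have no useful estimate of how large $T$ must be
compared with $L$, so the conjecture in a cubic box at zero field is not settled here. We have
not shown that $\Sigma$ stays positive as $B\to0$, and for large $N_f$ it is not expected to.
Theorem 2 does not cover a bare Chern-Simons term or a regulator mass of the order of the cutoff.
A quantitative form of Lemma 1 would be a first step toward boxes of finite aspect ratio.

\end{document}
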